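\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[left=1in,right=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newenvironment{proof}{\noindent{\em Proof:}}{\hfill$\Box$\vspace{2ex}}
\numberwithin{equation}{section}

\newcommand{\bR}{\mathbb R}
\newcommand{\bK}{\mathbf K}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\boldsymbol y}
\newcommand{\vb}{\boldsymbol b}
\newcommand{\vc}{\boldsymbol c}
\newcommand{\ve}{\boldsymbol e}
\newcommand{\vs}{\boldsymbol s}
\newcommand{\vu}{\boldsymbol u}
\newcommand{\BK}{\mathcal B_{\bK}}
\newcommand{\Sx}{\mathcal S^{\bx}}

\begin{document}

\title{\bf A Short Proof of the Representer Theorem in Vector-valued Reproducing Kernel Banach Spaces with the $\ell^1$ Norm}
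\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lin, Song and Zhang proved that a vector-valued reproducing kernel Banach space with the $\ell^1$ norm has the linear representer theorem, for interpolation or for regularization, exactly when the Lebesgue constants of its kernel are at most $1$. We prove this by a cycle of three implications, each a few lines long. The main simplification is in the necessity part. A regularizer that vanishes on the unit ball gives one learning problem whose minimum is zero, and the Lebesgue bound can be read off from its minimizer. This replaces the usual passage to the limit in a family of penalized problems. The proof also needs no block matrix inversion, induction, density argument or duality. The relaxed representer theorem follows from the same estimate.
\end{abstract}

\section{Introduction}

Reproducing kernel Banach spaces (RKBSs) with the $\ell^1$ norm were introduced by Song, Zhang and Hickernell \cite{SZH} as a setting for sparse kernel methods. Lin, Song and Zhang \cite{LSZ} extended them to multi-task learning. The main theorem of \cite{LSZ} (Theorems 3.2 and 3.3 and Corollary 3.4 there) says that three properties of an admissible kernel are equivalent. The first is that its Lebesgue constants are at most $1$. The other two are the linear representer theorems for minimal norm interpolation and for regularization networks. Our aim is a simpler proof of this theorem.

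The argument in \cite{LSZ} follows \cite{SZH}, and was adapted to group lasso norms in \cite{CZZ}. It establishes two equivalences separately. To relate the Lebesgue constant to interpolation, it inverts a block kernel matrix with one extra center, removes extra centers by induction, and reaches infinite expansions by density. To return from regularization to interpolation, it bounds a family of regularized minimizers, extracts a convergent subsequence as the regularization parameter tends to zero, and checks that the limit is feasible and optimal.

Shorter arguments are known for the first of these parts. For finite dictionaries, the Lebesgue constant condition is the non-strict form of Tropp's exact recovery condition, whose sufficiency for basis pursuit is a matrix norm estimate \cite{Tropp04}. Song and Zhang \cite[Theorem 2.4]{SZ} pass from discrete to general measures by duality. The closest recent work is that of Wang, Song and Zhang \cite{WSZ} on scalar-valued spaces with $\ell^p$ coefficient norms. They characterize the linear and relaxed representer theorems for $0<p<1$, and for $p>1$ they identify the best relaxation factor with the norm of the interpolation operator \cite[Theorem 35]{WSZ}. Their proof that the two linear representer properties are equivalent \cite[Section 3]{WSZ} still uses a sequence of penalized problems and a convergent subsequence.

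We go from regularization straight to the Lebesgue constant. The regularizer $\phi(r)=\max\{r-1,0\}$ satisfies all the hypotheses of the theorem. If the data are sampled from a single kernel function of norm one, then that function has objective value zero. Every minimizer must therefore interpolate the data and have norm at most $1$. For a minimizer centered at the sampling points, this is the Lebesgue bound. The function $\phi$ is a continuous version of the hard norm constraint of Ivanov regularization (see \cite[Example 6]{DS}), and we know of no earlier use of it for this purpose. The other two implications rest on known ideas: the norm estimate as in \cite{Tropp04,WSZ}, and the replacement of a function by its minimal norm interpolant as in \cite{SZH,LSZ}. No result of the cited papers is used in our proofs.

Section \ref{sec:construction} recalls the spaces, and Section \ref{sec:representer} contains the whole proof of the main theorem. Section \ref{sec:relaxed} treats the relaxed representer theorem. It also shows that the Lebesgue bound is already necessary for $\ell^1$-regularized least squares with any one fixed regularization parameter.

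\section{Vector-valued RKBSs with the $\ell^1$ Norm}\label{sec:construction}

Let $X$ be a nonempty set. We write $\|\cdot\|_p$ for the $\ell^p$ norm of a column vector, and $\|A\|_1:=\max\{\|A\ve\|_1:\|\ve\|_1=1\}$ for the induced norm of a matrix. The kernels considered in \cite{LSZ} are the following.

\begin{definition}[Admissible Multi-task Kernel]
A function $\bK:X\times X\to\bR^{d\times d}$ whose values are symmetric matrices is called admissible if it has three properties.
\begin{description}
\item[(A1)] For any pairwise distinct points $\bx=(x_1,\dots,x_m)$ of $X$, the $md\times md$ matrix $\bK[\bx]$ with $(j,k)$ block $\bK(x_k,x_j)$ is invertible.
\item[(A2)] The number $\kappa:=\sup_{t,x\in X}\|\bK(t,x)\|_1$ is finite.
\item[(A3)] If $t_1,t_2,\dots\in X$ are pairwise distinct, $\sum_j\|\vc_j\|_1<\infty$, and $\sum_j\bK(t_j,\cdot)\vc_j$ vanishes on $X$, then every $\vc_j$ is zero.
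\end{description}
\end{definition}

Throughout, $\bK$ is admissible. The space $\BK$ consists of the functions
\begin{equation}\label{eq:space}
f=\sum_{t\in X}\bK(t,\cdot)\vc_t,\qquad \vc_t\in\bR^d,\qquad \|f\|:=\sum_{t\in X}\|\vc_t\|_1<\infty .
\end{equation}
At most countably many coefficients are nonzero. The series converges absolutely at each point by (A2), and $f$ determines its coefficients by (A1) and (A3). A norm without a subscript is always that of $\BK$.

Later sections use only (\ref{eq:space}). For completeness we verify the reproducing properties \cite[Theorem 2.6]{LSZ}, writing down the bilinear form directly as in \cite{SZ,WSZ}. Consider the Banach space of bounded functions $h:X\to\bR^d$ with the norm $\|h\|_{\#}:=\sup_{t\in X}\|h(t)\|_\infty$. Let $\BK^{\#}$ be the closed linear span in it of the functions $\bK(\cdot,x)\vb$, where $x\in X$ and $\vb\in\bR^d$. For $f$ as in (\ref{eq:space}) and $h\in\BK^{\#}$, put $(f,h)_{\bK}:=\sum_t\vc_t^{\top}h(t)$.

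\begin{proposition}
Both $\BK$ and $\BK^{\#}$ are Banach spaces of functions with continuous point evaluations. For $f\in\BK$, $h\in\BK^{\#}$, $x\in X$ and $\vb\in\bR^d$,
$$
|(f,h)_{\bK}|\le\|f\|\,\|h\|_{\#},\qquad (\bK(x,\cdot)\vb,h)_{\bK}=\vb^{\top}h(x),\qquad (f,\bK(\cdot,x)\vb)_{\bK}=f(x)^{\top}\vb .
$$
\end{proposition}
\begin{proof}
The space $\BK$ is isometric to an $\ell^1$ space, and $\BK^{\#}$ is closed in a Banach space. Evaluations obey $\|f(x)\|_1\le\kappa\|f\|$ and $\|h(x)\|_\infty\le\|h\|_{\#}$. The inequality and the first identity follow from the definition of the form. Since each matrix $\bK(t,x)$ is symmetric, $\sum_t\vc_t^{\top}\bK(t,x)\vb=f(x)^{\top}\vb$, which is the second identity.
\end{proof}

\section{Representer Theorems}\label{sec:representer}

Fix pairwise distinct sampling points $\bx=(x_1,\dots,x_m)$. Stack the vectors $f(x_j)$ into $f(\bx)\in\bR^{md}$, and the matrices $\bK(t,x_j)$ into $\bK_{\bx}(t)\in\bR^{md\times d}$. Set
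$$
\Sx:=\Big\{\sum_{j=1}^m\bK(x_j,\cdot)\vb_j:\ \vb_j\in\bR^d\Big\},\qquad
\Lambda(\bx):=\sup_{t\in X}\big\|\bK[\bx]^{-1}\bK_{\bx}(t)\big\|_1 .
$$
The number $\Lambda(\bx)$, which is finite by (A2), is the {\it Lebesgue constant} of $\bK$ at $\bx$.

\subsection{Minimal Norm Interpolation}

For $\by\in\bR^{md}$, the minimal norm interpolation problem is
\begin{equation}\label{eq:mni}
\min\big\{\|f\|:\ f\in\BK,\ f(\bx)=\by\big\}.
\end{equation}
A function in $\Sx$ with coefficient vector $\vb\in\bR^{md}$ has norm $\|\vb\|_1$ and takes the values $\bK[\bx]\vb$ on $\bx$. By (A1), there is thus exactly one $g_{\by}\in\Sx$ with $g_{\by}(\bx)=\by$, and
\begin{equation}\label{eq:norm}
\|g_{\by}\|=\big\|\bK[\bx]^{-1}\by\big\|_1 .
\end{equation}
The triangle inequality compares it with every other interpolant.

\begin{lemma}\label{lem:bound}
If $f\in\BK$ and $f(\bx)=\by$, then $\|g_{\by}\|\le\Lambda(\bx)\|f\|$.
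\end{lemma}
\begin{proof}
Evaluating (\ref{eq:space}) on $\bx$ gives $\by=\sum_t\bK_{\bx}(t)\vc_t$. Hence, by (\ref{eq:norm}),
$$
\|g_{\by}\|=\Big\|\sum_t\bK[\bx]^{-1}\bK_{\bx}(t)\vc_t\Big\|_1\le\Lambda(\bx)\sum_t\|\vc_t\|_1=\Lambda(\bx)\|f\|,
$$
as claimed.
\end{proof}

\subsection{Regularization Networks}

We keep the hypotheses of \cite{LSZ}, with $\bR_+=[0,\infty)$. A {\it loss function} is a continuous $L:\bR^{md}\times\bR^{md}\to\bR_+$ that vanishes on the diagonal. A {\it regularizer} is a continuous non-decreasing $\phi:\bR_+\to\bR_+$ with $\phi(r)\to\infty$ as $r\to\infty$. A {\it regularization network} at $\bx$ is any problem
\begin{equation}\label{eq:rn}
\min_{f\in\BK}J(f),\qquad J(f):=L(f(\bx),\by)+\lambda\phi(\|f\|),
\end{equation}
with such $L$ and $\phi$, with $\by\in\bR^{md}$, and with $\lambda>0$. We do not assume in advance that (\ref{eq:mni}) or (\ref{eq:rn}) has a minimizer.

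\begin{theorem}\label{thm:main}
For an admissible multi-task kernel $\bK$ and pairwise distinct points $\bx$, the following are equivalent:
\begin{description}
\item[(a)] $\Lambda(\bx)\le1$;
\item[(b)] for every $\by\in\bR^{md}$, problem (\ref{eq:mni}) has a minimizer that lies in $\Sx$;
\item[(c)] every regularization network (\ref{eq:rn}) has a minimizer that lies in $\Sx$.
\end{description}
\end{theorem}
\begin{proof}
(a)$\Rightarrow$(b). By Lemma \ref{lem:bound}, $g_{\by}$ is a minimizer.

(b)$\Rightarrow$(c). On the finite-dimensional space $\Sx$ the function $J$ is continuous and tends to infinity with the norm, so it attains its minimum there at some $g_*$. For any $f\in\BK$, (b) gives $g\in\Sx$ with $g(\bx)=f(\bx)$ and $\|g\|\le\|f\|$. Then $J(g_*)\le J(g)\le J(f)$.

(c)$\Rightarrow$(a). Let $t\in X$ and $\ve\in\bR^d$ with $\|\ve\|_1=1$. Put $\by:=\bK_{\bx}(t)\ve$ and consider the network
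$$
J(f)=\|f(\bx)-\by\|_2^2+\max\{\|f\|-1,\,0\}.
$$
It is nonnegative and vanishes at $f=\bK(t,\cdot)\ve$. By (c), it also vanishes at some $g\in\Sx$. This means that $g=g_{\by}$ and $\|g\|\le1$. By (\ref{eq:norm}), $\|\bK[\bx]^{-1}\bK_{\bx}(t)\ve\|_1\le1$. As $t$ and $\ve$ were arbitrary, (a) holds.
\end{proof}

The space $\BK$ has the {\it linear representer theorem} for minimal norm interpolation if (b) holds for all $m$ and $\bx$, and for regularization networks if (c) does. Allowing repeated sampling points changes nothing: one applies (b) to the distinct points, and the resulting $g$ agrees with $f$ at the repeated ones too. Letting $\bx$ vary, we obtain Theorems 3.2 and 3.3 and Corollary 3.4 of \cite{LSZ} together.

\begin{corollary}
For an admissible multi-task kernel, each of the two linear representer theorems holds in $\BK$ if and only if $\Lambda(\bx)\le1$ for every finite tuple $\bx$ of pairwise distinct points of $X$.
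\end{corollary}

We add two comments on the last implication. First, the device does not depend on the $\ell^1$ norm. Given any $f$, the square loss with $\by=f(\bx)$ and $\phi(r)=\max\{r-\|f\|,0\}$ turns (c) into $\|g_{\by}\|\le\|f\|$, which is (b). No triangle inequality is involved, so this also replaces the limiting argument for quasi-norms in \cite[Section 3]{WSZ}.

Second, every proof of necessity has to choose a network, since (c) is trivially true for the loss $L=0$. The choice in \cite{LSZ} is the square loss with $\phi(r)=r$ and $\lambda\to0$. That argument therefore shows a little more than the theorem states, namely that these particular networks force (a). Proposition \ref{prop:lasso} recovers this extra information, using only one value of $\lambda$.

\section{A Relaxed Representer Theorem}\label{sec:relaxed}

For kernels with larger Lebesgue constants, Lin, Song and Zhang consider the weaker inequality
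\begin{equation}\label{eq:relaxed}
\min_{g\in\Sx}\big\{L(g(\bx),\by)+\lambda\|g\|\big\}\le\inf_{f\in\BK}\big\{L(f(\bx),\by)+\lambda\beta\|f\|\big\},
\end{equation}
where $\beta\ge1$. The next statement contains their Lemma 5.1 and Theorem 5.2.

\begin{theorem}\label{thm:relaxed}
We have $\Lambda(\bx)\le\beta$ if and only if
\begin{equation}\label{eq:relaxedmni}
\|g_{\by}\|\le\beta\inf\big\{\|f\|:\ f\in\BK,\ f(\bx)=\by\big\}\quad\mbox{for all }\by\in\bR^{md}.
\end{equation}
In this case (\ref{eq:relaxed}) holds for every loss function $L$, every $\by$ and every $\lambda>0$.
\end{theorem}
\begin{proof}
If $\Lambda(\bx)\le\beta$, Lemma \ref{lem:bound} gives (\ref{eq:relaxedmni}). Conversely, taking $\by=\bK_{\bx}(t)\ve$ and $f=\bK(t,\cdot)\ve$ in (\ref{eq:relaxedmni}) gives $\|\bK[\bx]^{-1}\bK_{\bx}(t)\ve\|_1\le\beta\|\ve\|_1$ for all $t$ and $\ve$. Finally, for any $f\in\BK$ the function $g_{f(\bx)}$ has the same loss as $f$ and norm at most $\beta\|f\|$, which proves (\ref{eq:relaxed}).
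\end{proof}

The bound on $\Lambda(\bx)$ is also necessary for (\ref{eq:relaxed}); results of this kind for scalar $\ell^p$ spaces appear in \cite{WSZ}. We show it with explicit data. They are suggested by the usual optimality condition for $\ell^1$-regularized least squares (see, for example, \cite{Tropp06}), and make $g=0$ optimal within $\Sx$.

\begin{proposition}\label{prop:lasso}
Let $L$ be the square loss and fix $\lambda>0$. If $\Lambda(\bx)>\beta$, then (\ref{eq:relaxed}) fails for some $\by\in\bR^{md}$.
\end{proposition}
\begin{proof}
Choose $t$ and $\ve$ with $\|\ve\|_1=1$ such that $\vu:=\bK[\bx]^{-1}\bK_{\bx}(t)\ve$ has $\|\vu\|_1>\beta$. Let $\vs$ be the vector of signs of $\vu$, and put $\by:=\frac{\lambda}{2}(\bK[\bx]^{-1})^{\top}\vs$. For every $f\in\BK$,
$$
\|f(\bx)-\by\|_2^2=\|\by\|_2^2+\|f(\bx)\|_2^2-\lambda\,\vs^{\top}\bK[\bx]^{-1}f(\bx).
$$
For $g\in\Sx$, (\ref{eq:norm}) gives $\vs^{\top}\bK[\bx]^{-1}g(\bx)\le\|g\|$, so the left side of (\ref{eq:relaxed}) is at least $\|\by\|_2^2$. Taking $f=\varepsilon\bK(t,\cdot)\ve$ with $\varepsilon>0$ bounds the right side by
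$$
\|\by\|_2^2+\varepsilon^2\|\bK_{\bx}(t)\ve\|_2^2-\lambda\varepsilon\big(\|\vu\|_1-\beta\big),
$$
and this is less than $\|\by\|_2^2$ when $\varepsilon$ is small.
\end{proof}

For $\beta=1$, the failure of (\ref{eq:relaxed}) says that no element of $\Sx$ minimizes $\|f(\bx)-\by\|_2^2+\lambda\|f\|$ over $\BK$. Theorem \ref{thm:main} therefore remains true when (c) is required only for the square loss, the regularizer $\phi(r)=r$, and one prescribed $\lambda>0$.

\begin{thebibliography}{9}

\bibitem{CZZ} L. Chen, H. Zhang and J. Zhang, Vector-valued reproducing kernel Banach spaces with group lasso norms, arXiv:1903.00819, 2019.

\bibitem{DS} F. Dinuzzo and B. Sch\"olkopf, The representer theorem for Hilbert spaces: a necessary and sufficient condition, arXiv:1205.1928, 2012.

\bibitem{LSZ} R. Lin, G. Song and H. Zhang, Multi-task learning in vector-valued reproducing kernel Banach spaces with the $\ell^1$ norm, arXiv:1901.01036, 2019. Statement numbers refer to this preprint.

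\bibitem{SZ} G. Song and H. Zhang, Reproducing kernel Banach spaces with the $\ell^1$ norm II: error analysis for regularized least square regression, {\it Neural Comput.} {\bf 23} (2011), 2713--2729; arXiv:1101.4439.

\bibitem{SZH} G. Song, H. Zhang and F. J. Hickernell, Reproducing kernel Banach spaces with the $\ell^1$ norm, {\it Appl. Comput. Harmon. Anal.} {\bf 34} (2013), 96--116; arXiv:1101.4388.

\bibitem{Tropp04} J. A. Tropp, Greed is good: algorithmic results for sparse approximation, {\it IEEE Trans. Inform. Theory} {\bf 50} (2004), 2231--2242.

\bibitem{Tropp06} J. A. Tropp, Just relax: convex programming methods for identifying sparse signals in noise, {\it IEEE Trans. Inform. Theory} {\bf 52} (2006), 1030--1051.

\bibitem{WSZ} T. Wang, G. Song and H. Zhang, Reproducing kernel (quasi-)Banach spaces with the $\ell^p$ coefficient norms, arXiv:2611.08032, 2026.

\end{thebibliography}

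\end{document}
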